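# Instance-Optimal Confidence Intervals for Off-Policy Evaluation with an Untrusted or Unknown Behavior Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for off-policy evaluation in large action spaces assume that the behavior policy was logged correctly, or at least that its probabilities are not too small. We determine what can be inferred in a multi-armed bandit with no such premise, using confidence intervals that are valid for every behavior policy. First, when logged probabilities are available but untrusted, we find the optimal length up to constants, for every pair of policies and every sample size. Second, when the behavior policy is unknown, we construct one interval that is near-optimal at every instance. With four times as much data, it matches any valid interval tailored to the instance up to a relabeling of the actions, apart from an additive term no larger than the minimax error with a known behavior policy. The multiplicative loss is constant for uniform targets and polylogarithmic for arbitrary targets. Third, for $k$ actions of comparable probability, we compute the exact limiting length. It drops at the sample sizes $k^{1/2},k^{3/4},k^{5/6},\dots$, and between them it equals a Christoffel function of the behavior policy. The same interval attains the Chebyshev rate of Ma, Zhu, Jiao and Wainwright without knowing or assuming a minimum exploration probability.

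## 1 Introduction

Off-policy evaluation (OPE) uses data collected under a behavior policy $\pi_b$ to estimate the value of a target policy $\pi_t$. The estimate is often used to decide whether $\pi_t$ is safe to deploy, so it needs a reliable error bar. This is hardest to provide when the number of actions $k$ is comparable to the sample size $n$, or larger, because many actions then never appear in the data.

Ma, Zhu, Jiao and Wainwright [MZJW21] developed the minimax theory of point estimation in this regime. They found the risk for a known behavior policy, bounded the competitive ratio for an unknown one, and designed a Chebyshev estimator that exploits a known lower bound on $\min_a\pi_b(a)$. Their results show that information about $\pi_b$ is valuable. We ask how much of this information can be extracted from the data, and verified.

### 1.1 Gaps in the current theory

**Premises taken on trust.** Logged probabilities can be wrong, and actions can be unavailable without the analyst's knowledge. Guarantees based on importance weights or on a minimum probability then fail. One safe response is to assign the worst possible rewards to all unobserved actions. For a uniform target and $n\ll k$, this gives an interval of length $1-o(1)$. How much better can one do?

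**Difficulty of a given instance.** For a known behavior policy, the risk is characterized for each pair $(\pi_t,\pi_b)$. For an unknown one, [MZJW21] compare with an oracle that knows $\pi_b$, and the unavoidable worst-case ratio is nearly $k$. Such a comparison does not tell us which instances are easy, or whether one procedure can exploit all of them.

**Adaptation with a guarantee.** The authors of [MZJW21] ask whether the Chebyshev rate can be attained without knowing the minimum probability. For inference we need more, since the procedure must also report the accuracy it attained. In many nonparametric problems this is impossible even when adaptive estimation is possible [CL04].

### 1.2 Contributions and organization

We call an interval *honest* if it has the nominal coverage for every behavior policy and every bounded reward distribution. Section 2 sets up the problem, Section 3 states the results, and Section 4 proves them.

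**Untrusted behavior policy.** Theorem 1 gives the shortest length that an honest interval can have when the logged probabilities are correct. The formula adds one term to the minimax risk of [MZJW21], and this term is the cost of verifying the log.

**Unknown behavior policy.** Our main result is Theorem 2. A single honest interval, defined by a linear moment problem, competes at every instance with every honest interval that treats comparable actions symmetrically. No overlap condition or relation between $n$ and $k$ is required.

**Explicit lengths.** Theorem 3 identifies an infinite sequence of phase transitions and the exact optimal length between them. In particular, honest intervals can shrink to a point even though almost no action has been observed. Corollary 1 answers the adaptation question for the uniform target.

### 1.3 Related work

**Inference for OPE.** Finite-sample intervals with trusted logging probabilities appear in [B+13, KVGS21, W+22]. Without overlap, one can use worst-case bounds [Man90] or smoothness of the rewards [AK21, KSU23]. Worst-case estimation rates with discrete covariates and assumed overlap are studied in [ZBHK24, TS26]. Second-order statistics are used to check bias in [LMR20]. A square-root threshold for distribution-free regression inference appears in [LB21]. The perturbation in our proof of Theorem 1 follows the lower bound for uniformity testing [Pan08].

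**Estimating the unseen.** Optimizing over mixing distributions that fit the observed frequencies is an established idea [ET76, VV17, IW22]. It has also been applied to sampling with unobserved strata [GR22]. Our intervals belong to this tradition. The correction in Theorem 1 is a weighted, linearized form of Chao's bound [Cha84]. Higher-order moment bounds and one-sided inference for the number of species are developed in [ML07]. Polynomial certificates and their duality with lower bounds underlie the worst-case theory in [WY19, PW19]. Our contribution is optimality of the interval at each instance.

**Oracles that do not know the labels.** This benchmark comes from competitive distribution estimation [OS15, VV16]. Our lower bound compares a fixed instance with a resampled one. Related comparisons use Poisson approximation for rare symbols [Val11] or bounds for permutation mixtures [HN24]. Lemma 3 below gives a version that places no restriction on the expected counts.

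**Notation.** The letters $c,C$ denote positive universal constants, and $C_\alpha$ depends only on the confidence level. We write $|I|$ for the length of an interval, which is zero if the interval is empty. We write $\mathrm{TV}$ for total variation distance, and set $0/0=0$.

## 2 Background and problem formulation

### 2.1 Observation model and honest intervals

We observe $n$ independent pairs $(A_i,R_i)$. The action $A_i\in[k]$ is drawn from $\pi_b$, and $R_i\in[0,1]$ has conditional mean $r(A_i)$. The target $\pi_t$ is known, and its value is
$$V=\sum_a\pi_t(a)r(a).$$
Replacing $R_i$ by a Bernoulli variable with mean $R_i$ preserves $r$. We therefore take rewards to be binary. Our coverage guarantees and upper bounds extend to all rewards in $[0,1]$ by this rounding.

An *instance* is a pair $\theta=(\pi_b,r)$. Fix $\alpha\in(0,1/10]$. Let $\mathcal H_n$ be the set of possibly randomized intervals $I$, computed from $n$ observations, such that
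$$\mathbb P_\theta(V\in I)\ge1-\alpha\qquad\text{for every instance }\theta .$$
This includes instances in which $\pi_b$ vanishes on part of the support of $\pi_t$.

Write $\rho=\pi_t/\pi_b$. When $\pi_b$ is known and trusted, [MZJW21] show that the minimax mean-squared error is
$$\mathcal R_n^\star\asymp\min_{T\subseteq[k]}\Big\{\pi_t(T)^2+\frac1n\sum_{a\notin T}\pi_b(a)\rho^2(a)\Big\}.\tag{1}$$
Here and below, $T$ must contain every action with $\rho(a)=\infty$. We will also use the noise level
$$\sigma_n^2(\pi_b)=\frac1n+\sum_a\frac{\pi_t(a)^2}{1+n\pi_b(a)} .$$
By (1) and Cauchy–Schwarz, $\sigma_n^2\le C\mathcal R_n^\star$.

### 2.2 From the plug-in estimator to an interval

In the *Poisson model* with intensities $\lambda\in[0,\infty)^k$, action $a$ yields a pair $K_a=(K_{a1},K_{a2})$ that counts its rewards equal to one and to zero. All counts are independent Poisson variables, with means $\lambda_ar(a)$ and $\lambda_a(1-r(a))$. Put $N_a=K_{a1}+K_{a2}$.

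Each of our procedures first draws $M\sim\mathrm{Poi}(3n/4)$. If $M>n$, it returns $[0,1]$. Otherwise it uses the first $M$ observations. We can therefore analyze it in the Poisson model with $\lambda=\frac34n\pi_b$.

Define
$$\hat r(a)=\frac{K_{a1}}{N_a},\qquad \hat V_{\rm plug}=\sum_a\pi_t(a)\hat r(a),\qquad \hat\sigma^2=\sum_a\frac{\pi_t(a)^2}{1+N_a}.$$
On average, the plug-in estimator misses the *unseen value*
$$U=\sum_a\pi_t(a)r(a)e^{-\lambda_a}.$$
Given a lower confidence bound $\hat U$ for $U$, we form
$$L=\hat V_{\rm plug}+\hat U-\frac{6\hat\sigma}{\alpha},\qquad I=[L,\;1-L^-].\tag{2}$$
The superscript $-$ denotes the same quantity with the rewards $0$ and $1$ exchanged.

**Lemma 1.**

(a) *For any intensities, $\hat V_{\rm plug}$ has mean $V-U$ and variance at most $2\sum_a\pi_t(a)^2/(1+\lambda_a)$.*

(b) *Suppose that $\mathbb P(\hat U>U)\le\alpha/4$ at every instance. Then the interval (2) is honest, and*
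$$|I|\le(U-\hat U)_++(U^--\hat U^-)_++\xi ,$$
*where $\xi\ge0$ and $\mathbb E\xi\le C_\alpha\sigma_n(\pi_b)$.*

The proof is in Appendix A. It remains to choose $\hat U$.

## 3 Main results

Section 3.1 treats a logged but untrusted behavior policy, and Section 3.2 an unknown one. Section 3.3 computes lengths explicitly.

### 3.1 OPE with an untrusted behavior policy

Suppose that the log claims the behavior policy to be $q$. Set
$$v_a=\frac1{nq(a)}+\frac1{(nq(a))^2}\in(0,\infty],$$
and let $\varepsilon=\varepsilon_n(q)$ be the unique positive solution of
$$\sum_{a:\,\pi_t(a)>0}\min\Big\{\pi_t(a),\frac{\pi_t(a)^2v_a}{\varepsilon}\Big\}=\varepsilon.\tag{3}$$
Let $T^\star$ consist of the actions with $\pi_t(a)=0$ or $\pi_t(a)v_a>\varepsilon$. With $\ell_a=\frac34nq(a)$, let $\hat I_q$ be the interval (2) built from
$$\hat U=\sum_{a\notin T^\star}\pi_t(a)\hat r(a)\Big(\frac{2\cdot\mathbf 1\{N_a=1\}}{\ell_a}-\frac{2\cdot\mathbf 1\{N_a=2\}}{\ell_a^2}\Big)-\frac{16\varepsilon}{\alpha}.\tag{4}$$

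**Theorem 1.**

(a) *For every $q$, the interval $\hat I_q$ is honest. At every instance,*
$$\mathbb E_\theta|\hat I_q|\le C_\alpha\Big\{\varepsilon_n(q)+\sigma_n(\pi_b)+\sum_{a\notin T^\star}\pi_t(a)\Big(1-\frac{\pi_b(a)}{q(a)}\Big)^2\Big\}.$$

(b) *For all $\pi_t,\pi_b,n$, up to constants depending only on $\alpha$,*
$$\inf_{I\in\mathcal H_n}\sup_r\mathbb E_{\pi_b,r}|I|\asymp\min_{T\subseteq[k]}\bigg\{\pi_t(T)+\Big(\frac1n\sum_{a\notin T}\pi_b(a)\rho^2(a)+\frac1{n^2}\sum_{a\notin T}\rho^2(a)\Big)^{1/2}\bigg\}.\tag{5}$$
*The interval $\hat I_q$ with $q=\pi_b$ attains this order.*

The proof is in Section 4.2.

The last sum in (5) is absent from (1). For uniform policies, it changes the error from $n^{-1/2}$ to $\min\{1,n^{-1/2}+\sqrt k/n\}$. Part (a) also shows that errors in the log affect the length only quadratically, and never invalidate the coverage.

### 3.2 OPE with an unknown behavior policy

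Partition the actions into groups $G_0,G_1,\dots,G_S$, with $S\ge1$, such that for some numbers $w_s>0$,
$$\pi_t(G_0)\le n^{-1/2},\qquad \frac{w_s}2\le\pi_t(a)\le w_s\quad\text{for }a\in G_s,\ s\ge1 .$$
A target that is uniform on its support needs only $S=1$. This covers any deterministic policy on a fixed population of equally weighted users, with user–action pairs regarded as actions. Every target admits a dyadic partition with $S\le1+\log_2(kn)$. The groups may also be refined using side information.

#### 3.2.1 Optimality at every instance

Let $\tau$ be a uniformly random permutation that preserves each group and fixes $G_0$ pointwise. Write $\theta\circ\tau=(\pi_b\circ\tau,r\circ\tau)$, and define
$$\mathcal L_n(\theta)=\inf_{I\in\mathcal H_n}\mathbb E_\tau\,\mathbb E_{\theta\circ\tau}|I| .$$
The minimizing interval may depend on $\theta$. It belongs to an oracle that knows the full list of pairs $(\pi_b(a),r(a))$ in each group, but not which action carries which pair. The oracle must still be honest.

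In particular, every honest interval that is invariant under relabeling within groups satisfies $\mathbb E_\theta|I|\ge\mathcal L_n(\theta)$ at every $\theta$.

#### 3.2.2 The moment interval

The *type* of an action is $z_a=(\lambda_a,r(a))\in\mathcal Z=[0,\infty)\times[0,1]$. For $j\in\mathbb N_0^2$, write $|j|=j_1+j_2$. For a nonnegative measure $\mu$ on $\mathcal Z$, put
$$\varphi_j(\lambda,r)=\frac{(\lambda r)^{j_1}(\lambda(1-r))^{j_2}}{j_1!\,j_2!},\qquad m_j(\mu)=\int\varphi_j\,d\mu .$$
The count of an action of type $z$ has law $P_z(j)=e^{-\lambda}\varphi_j(z)$. We record the weighted frequencies
$$F_{s,j}=\sum_{a\in G_s}\frac{\pi_t(a)}{w_s}\mathbf 1\{K_a=j\}.$$
With $\gamma=\log(16S/\alpha)$, define
$$\hat U=\sum_{s=1}^Sw_s\inf\Big\{\int r\,d\mu:\ \mu\ge0,\ \ \big(\sqrt{m_j(\mu)}-\sqrt{F_{s,j}}\big)^2\le\gamma(1+|j|)\ \text{ for all }j\Big\}.\tag{6}$$
This is the smallest unseen value that is consistent with the frequencies. Each constraint confines $m_j(\mu)$ to an interval, so (6) is a linear program over measures. We set $\inf\emptyset=+\infty$.

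The *moment interval* $\hat I$ is the interval (2) built from (6). It uses no information about $\pi_b$.

#### 3.2.3 Is the moment interval optimal?

We first define a population version of (6). Let
$$\mathsf d(\mu,\mu')^2=\sup_j\frac{\big(\sqrt{m_j(\mu)}-\sqrt{m_j(\mu')}\big)^2}{1+|j|}.$$
At the intensities $\lambda=3n\pi_b$, put
$$\mu_s=\sum_{a\in G_s}e^{-\lambda_a}\delta_{z_a},\qquad D_s=\sup\Big\{\int r\,d(\mu_s-\mu'):\ \mu'\ge0,\ \mathsf d(\mu',\mu_s)\le1\Big\},$$
and set $\Omega_n(\theta)=\sum_{s=1}^Sw_s(D_s+D_s^-)$.

**Theorem 2.** *The moment interval is honest. When it is computed from $4n$ observations, every instance $\theta$ satisfies*
$$\mathbb E_\theta|\hat I|\le C_\alpha\log(2S)\,\{\Omega_n(\theta)+\sigma_n(\pi_b)\},\tag{7}$$
$$\Omega_n(\theta)\le CS\,\{\mathcal L_n(\theta)+\sigma_n(\pi_b)\}.\tag{8}$$
*Consequently,*
$$\mathbb E_\theta|\hat I|\le C_\alpha S\log(2S)\,\{\mathcal L_n(\theta)+\sigma_n(\pi_b)\}.\tag{9}$$
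*If all mean rewards lie in $[\eta,1-\eta]$, then $\sigma_n(\pi_b)\le C\mathcal L_n(\theta)/\eta$.*

The proof is in Section 4.3.

For a uniform target, the factor in (9) is a constant. The term $\sigma_n$ can be dropped when the mean rewards are bounded away from $0$ and $1$. It can also be dropped after maximizing both sides over $r$. Thus $\Omega_n+\sigma_n$ plays the role of (1) for an unknown behavior policy, up to a constant factor in the sample size.

The difficulty in the proof is that (6) pays for noise in every frequency, whereas the oracle can concentrate on one well-chosen statistic. We remove this cost by a change of scale. Dividing the intensities by three and reweighting the measures multiplies the $j$th expected frequency by $3^{-|j|}$. Coordinatewise tolerances then add up to a bounded Hellinger distance.

### 3.3 Explicit lengths for the uniform target

In this subsection $\pi_t$ is uniform on $[k]$, with $G_1=[k]$ and $w_1=1/k$. The interval $\hat I$ uses $n$ observations, so $\lambda=\frac34n\pi_b$. Let $\Phi_i=\sum_ae^{-\lambda_a}\lambda_a^i/i!$ be the expected number of actions seen $i$ times. Every squared polynomial yields a bound on the length.

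**Proposition 1.** *Let $Q$ be a real polynomial with $Q(0)=1$, and write $Q(x)^2=\sum_ig_ix^i/i!$. Then*
$$\mathbb E\Big(U-\hat U-\frac1k\sum_ar(a)e^{-\lambda_a}Q(\lambda_a)^2\Big)_+\le\frac{C_\alpha}k\sum_{i\ge1}i^2|g_i|\,\big(1+\sqrt{\Phi_i}\big).$$

The proof is in Section 4.4. The polynomial enters only the analysis, and may depend on the instance.

#### 3.3.1 A sequence of phase transitions

The Christoffel function at zero of the behavior probabilities is
$$\Lambda_J(\pi_b)=\min\Big\{\frac1k\sum_aQ(\pi_b(a))^2:\ \deg Q\le J,\ Q(0)=1\Big\}.$$
For example, $\Lambda_0=1$ and $\Lambda_1=1-1/(k\sum_a\pi_b(a)^2)$. Moreover, $\Lambda_J=0$ exactly when $\pi_b$ is positive and takes at most $J$ distinct values.

**Theorem 3.** *Fix an integer $J\ge0$ and a number $B\ge1$. Let $n,k\to\infty$ with*
$$k(n/k)^{2J}\to\infty,\qquad k(n/k)^{2J+2}\to0,$$
*and suppose that $k\pi_b(a)\in\{0\}\cup[1/B,B]$ for all $a$.*

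(a) *The moment interval satisfies $\sup_r\mathbb E_{\pi_b,r}\big(|\hat I|-\Lambda_J(\pi_b)\big)_+\to0$.*

(b) *Let $r\equiv1/2$, and relabel the actions uniformly at random. For every fixed $\eta>0$, every sequence of honest intervals satisfies*
$$\mathbb P\big(|I|\ge\Lambda_J(\pi_b)-\eta\big)\ge1-2\alpha-o(1).$$

The proof is in Section 4.5.

For $J\ge1$, the window is $k^{1-1/(2J)}\ll n\ll k^{1-1/(2J+2)}$. Within it, $\Lambda_J$ is exactly the smallest length that can be guaranteed for all rewards and labelings with probability tending to one.

As an example, let $k\pi_b$ equal $1/2$ on half of the actions and $3/2$ on the rest. If $r\equiv1/2$, the optimal length tends to $1$ below $n=k^{1/2}$, to $1/5$ between $k^{1/2}$ and $k^{3/4}$, and to $0$ in the next window. Now let $r$ equal one on the likelier actions and zero on the others. Apply Proposition 1 with a different linear $Q$ for each endpoint. The same interval then shrinks to a point as soon as $n\gg\sqrt k$.

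Theorem 3 also shows that (9) must deteriorate for general partitions with many groups. Take singleton groups, so that $S=k$, and let $k\pi_b$ take $J+1$ fixed positive values equally often, where $J\ge1$. In the $J$th window, the oracle has length $O(\sqrt k/n)$ by Theorem 1. Any single honest interval has expected length bounded away from zero at some relabeling. The ratio is at least of order $S^{1/2-1/(2J)}$.

#### 3.3.2 Adaptation to the exploration probability

**Corollary 1.** *For every instance and every $\nu>0$,*
$$\mathbb E_\theta|\hat I|\le\pi_t\{a:\pi_b(a)<\nu\}+C_\alpha\Big\{\exp\big(-c\sqrt{n\nu\log k}\big)+\sigma_n(\pi_b)\Big\}.$$

The proof is in Section 4.6.

When $\min_a\pi_b(a)\ge\nu$, the first term vanishes. What remains is the root-mean-squared rate of the Chebyshev estimator of [MZJW21], up to the constant in the exponent. That estimator must be given $\nu$. The moment interval attains the rate for all $\nu$ at once, and stays valid when no positive lower bound holds.

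## 4 Proofs

Throughout the proofs we write $\pi_a=\pi_t(a)$ and $r_a=r(a)$.

### 4.1 Tools for the lower bounds

**Lemma 2.** *If $r\in[\eta,1-\eta]^k$, then every $I\in\mathcal H_n$ has $\mathbb E_\theta|I|\ge c\,\eta\,\sigma_n(\pi_b)$.*

This is a two-point bound, proved in Appendix B.

**Passing to the Poisson model.** Given $I\in\mathcal H_n$, define $\tilde I$ as follows. If the total Poisson count $M$ is at least $n$, put the observations in random order and apply $I$ to the first $n$. Otherwise return $[0,1]$. Conditionally on $M$, the observations are i.i.d. Hence $\tilde I$ has coverage $1-\alpha$ for every intensity vector, whatever its total mass.

If $\lambda$ is a positive multiple of $\pi_b$, then
$$\mathbb P(|I|<x)\le\mathbb P(|\tilde I|<x)\big/\mathbb P(M\ge n).\tag{10}$$
For $\lambda=n\pi_b$ we have $\mathbb P(M\ge n)\ge1/2$, so
$$\mathbb P(|\tilde I|\ge x)\ge0.6\quad\Longrightarrow\quad\mathbb E|I|\ge x/5.\tag{11}$$
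Both statements remain true after averaging over relabelings.

The rewards of actions with zero intensity can all be set to $0$, or all to $1$, without changing the law of the data. Coverage of both resulting values gives
$$\mathbb P\big(|\tilde I|\ge\pi_t\{a:\lambda_a=0\}\big)\ge1-2\alpha.\tag{12}$$

**Resampling the types.** Consider finitely many actions with types $z_a$, and numbers $\kappa_a\in(0,1]$. Select each action independently with probability $\kappa_a$. Replace each selected type by an independent draw from $\sum_b\kappa_b\delta_{z_b}/\sum_b\kappa_b$. Let $\Delta$ be the total variation distance between the laws of the *multiset* $\{K_a\}$ with and without this resampling.

**Lemma 3.**

(a) *If $\kappa_a=\kappa e^{-2\lambda_a}$ with $\kappa\le1/2$, then $\Delta\le72\kappa$.*

(b) *If $\kappa_a=1$ and $\lambda_a\le1$ for all $a$, then $\Delta\le90\max_a\lambda_a$.*

The proof is in Appendix C.

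### 4.2 Proof of Theorem 1

Equation (3) implies
$$\pi_t(T^\star)\le\varepsilon,\qquad\sum_{a\notin T^\star}\pi_a^2v_a\le\varepsilon^2.\tag{13}$$
It also gives $\varepsilon\le\pi_t(T)+\varepsilon^{-1}\sum_{a\notin T}\pi_a^2v_a$ for every $T$. For $q=\pi_b$, the right side of (5) therefore lies in $[\varepsilon,2\varepsilon]$.

In the same case, (13) and Cauchy–Schwarz give $1\le\varepsilon+\sqrt n\,\varepsilon$. Together with (13), this yields $\sigma_n^2\le6\varepsilon^2$. The upper bound in (b) thus follows from (a).

**Proof of part (a).** Let $Z_a$ be the summands in (4), and put $x_a=\lambda_a/\ell_a=\pi_b(a)/q(a)$. Since $\mathbb E[\hat r(a)\mid N_a]=r_a$ when $N_a\ge1$, and $\hat r(a)^2\le\hat r(a)$, we have
$$\mathbb EZ_a=\pi_ar_ae^{-\lambda_a}\big(1-(1-x_a)^2\big),\qquad \mathbb EZ_a^2\le\pi_a^2r_ae^{-\lambda_a}\Big(\frac{4x_a}{\ell_a}+\frac{2x_a^2}{\ell_a^2}\Big).$$
Set $\beta=\sum_{a\notin T^\star}\pi_ar_ae^{-\lambda_a}(1-x_a)^2$. Outside $T^\star$ we have $\pi_av_a\le\varepsilon$ and $\max\{\ell_a^{-1},\ell_a^{-2}\}\le2v_a$. Also $4x+2x^2\le10+6(1-x)^2$. With (13), these facts give
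$$\beta\le U-\sum_a\mathbb EZ_a\le\beta+\varepsilon,\qquad\mathrm{Var}\Big(\sum_aZ_a\Big)\le20\varepsilon^2+12\varepsilon\beta .$$
So an incorrect log can inflate the variance only in proportion to a conservative bias. With $t=16/\alpha$, Chebyshev's inequality yields
$$\mathbb P(\hat U>U)\le\frac{20\varepsilon^2+12\varepsilon\beta}{(\beta+t\varepsilon)^2}\le\frac{20}{t^2}+\frac3t\le\frac\alpha4 .$$
The same moment bounds give $\mathbb E(U-\hat U)_+\le C_\alpha(\varepsilon+\beta)$. Lemma 1 completes the proof.

**Proof of the lower bound in (b).** Take $r\equiv1/2$, $\lambda=n\pi_b$ and $\varepsilon=\varepsilon_n(\pi_b)$. By Lemma 2, we may assume that $\sigma_n\le c_0\varepsilon$ for a small universal constant $c_0$.

Actions with $\lambda_a>1$ have $v_a\le4/(1+\lambda_a)$. They contribute at most $4\sigma_n^2/\varepsilon\le\varepsilon/2$ to (3).

For each remaining action in the support of $\pi_t$, put $p_a=\frac1{10}\min\{1,\pi_av_a/\varepsilon\}$. Independently with probability $p_a$, replace $\lambda_a$ by $0$ or $2\lambda_a$, chosen by a fair coin. The $\chi^2$-divergence of the perturbed count from the original one is
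$$p_a^2(\cosh\lambda_a-1)\le p_a^2\lambda_a^2\le\frac{2p_a^2}{v_a}\le\frac{1}{50\,\varepsilon}\min\Big\{\pi_a,\frac{\pi_a^2v_a}\varepsilon\Big\}.$$
These divergences sum to at most $1/50$. The rewards are fair coins under both laws, so the data laws are within total variation distance $\frac12\sqrt{e^{1/50}-1}<0.1$.

The target mass of the actions assigned intensity zero has mean at least $\varepsilon/40$ and variance at most $2\sigma_n^2$. For small $c_0$, it exceeds $\varepsilon/80$ with probability at least $0.9$. By (12), under the original law,
$$\mathbb P(|\tilde I|\ge\varepsilon/80)\ge1-2\alpha-0.1-0.1\ge0.6 .$$
Now apply (11). ∎

### 4.3 Proof of Theorem 2

The last assertion follows from Lemma 2, because $\sigma_n(\pi_b\circ\tau)\ge\sigma_n(\pi_b)/2$. We prove the remaining claims in turn.

#### 4.3.1 Honesty and the upper bound (7)

Let $\tilde\mu_s=\sum_{a\in G_s}(\pi_a/w_s)e^{-\lambda_a}\delta_{z_a}$. Then $\mathbb EF_{s,j}=m_j(\tilde\mu_s)$, and
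$$0\le U-\sum_{s\ge1}w_s\int r\,d\tilde\mu_s\le\pi_t(G_0).$$

If $F$ is a sum of independent $[0,1]$-valued variables with mean $m$, then
$$\mathbb P\big((\sqrt F-\sqrt m)^2>x\big)\le2e^{-x}.$$
This is the Chernoff bound, combined with $y\log(y/m)-y+m\ge(\sqrt y-\sqrt m)^2$. Define
$$\Xi_s=\sup_j\frac{\big(\sqrt{F_{s,j}}-\sqrt{m_j(\tilde\mu_s)}\big)^2}{1+|j|}.$$
For $t\ge2$, a union bound gives
$$\mathbb P(\Xi_s>t)\le2\sum_{i\ge0}(i+1)e^{-t(i+1)}\le4e^{-t}.$$
In particular $\mathbb E\Xi_s\le3$. With probability at least $1-\alpha/4$, every $\tilde\mu_s$ is feasible in (6), and then $\hat U\le U$. Lemma 1 shows that $\hat I$ is honest.

With $4n$ observations the intensities are $3n\pi_b$, so $\tilde\mu_s\le\mu_s$. Any measure $\mu$ that is feasible for group $s$ satisfies
$$\mathsf d(\mu,\tilde\mu_s)^2\le t_s:=2\gamma+2\Xi_s.\tag{14}$$
Adding a common measure to both arguments does not increase $\mathsf d$, and $\mathsf d^2$ is convex in each argument. The nonnegative measure
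$$\mu'=(1-t_s^{-1})\mu_s+t_s^{-1}(\mu+\mu_s-\tilde\mu_s)$$
therefore has $\mathsf d(\mu',\mu_s)\le1$. It follows that
$$\int r\,d(\tilde\mu_s-\mu)=t_s\int r\,d(\mu_s-\mu')\le t_sD_s .$$
Hence $\mathbb E(U-\hat U)_+\le n^{-1/2}+(2\gamma+6)\sum_sw_sD_s$. The same bound holds with the rewards exchanged, and Lemma 1 gives (7).

#### 4.3.2 The lower bound (8)

Exchanging the rewards does not change $\mathcal L_n$. It is therefore enough to prove, for each $s$, that
$$w_sD_s\le C(\mathcal L_n+\sigma_n).$$
Write $w=w_s$ and $D=D_s$. We may assume that $wD\ge A\sigma_n$, where $A$ is a large universal constant. From now on, $\lambda_a=n\pi_b(a)$ and $z_a=(\lambda_a,r_a)$.

**Step 1: changing the scale.** Choose $\mu'$ with $\mathsf d(\mu',\mu_s)\le1$ and $\int r\,d(\mu_s-\mu')\ge D/2$. Push both measures forward under $(\lambda,r)\mapsto(\lambda/3,r)$. Then multiply them by the density $e^\lambda$ in the new coordinate. Call the results $\zeta$ and $\zeta'$, so that
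$$\zeta=\sum_{a\in G_s}e^{-2\lambda_a}\delta_{z_a}.$$
Write $\zeta P(j)=\int P_z(j)\,d\zeta(z)$. Then $\zeta P(j)=3^{-|j|}m_j(\mu_s)$ and $\zeta'P(j)=3^{-|j|}m_j(\mu')$. Consequently,
$$\big\|\sqrt{\zeta P}-\sqrt{\zeta'P}\big\|_2^2\le\sum_{i\ge0}(i+1)^23^{-i}<9.\tag{15}$$
With $\psi(\lambda,r)=re^{-\lambda}$, we also have $\int\psi\,d(\zeta-\zeta')\ge D/2$.

Let $W,W'$ be the total masses of $\zeta,\zeta'$. By the definitions,
$$D\le W,\qquad w^2W\le4\sigma_n^2 .$$
Thus $D\ge A\sqrt W/2$ and $\sqrt W\ge A/2$. By (15), $|\sqrt W-\sqrt{W'}|\le3$. For $A\ge56$, this gives $W'>0$ and $|W-W'|\le7\sqrt W\le D/4$. The probability measures $\bar\zeta=\zeta/W$ and $\bar\zeta'=\zeta'/W'$ therefore satisfy
$$\big\|\sqrt{\bar\zeta P}-\sqrt{\bar\zeta'P}\big\|_2\le\frac6{\sqrt W},\qquad W\!\int\psi\,d(\bar\zeta-\bar\zeta')\ge\frac D4.\tag{16}$$

**Step 2: two priors with close data laws.** Fix $\kappa=10^{-4}$.

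- Under $\mathbb P_0$, keep the types $z_a$ and relabel by $\tau$.
- Under $\mathbb P_1$, select each $a\in G_s$ independently with probability $\kappa e^{-2\lambda_a}$. Redraw the selected types independently from $\bar\zeta'$, and then relabel by $\tau$.

Define $\mathbb P_*$ in the same way as $\mathbb P_1$, with $\bar\zeta$ in place of $\bar\zeta'$.

After relabeling, the law of the data is determined by the laws of the multisets of counts in the groups. Lemma 3(a) therefore bounds the distance between the data laws under $\mathbb P_0$ and $\mathbb P_*$ by $72\kappa$.

To compare $\mathbb P_*$ with $\mathbb P_1$, condition on the selected set, whose expected size is $\kappa W$. Subadditivity of squared Hellinger distance, (16) and Jensen's inequality bound the distance by $6\sqrt\kappa$. Altogether, the data laws satisfy
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le72\kappa+6\sqrt\kappa<0.07.\tag{17}$$

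**Step 3: separating the values.** Let $u_i$ be the mean of $V-\hat V_{\rm plug}$ under $\mathbb P_i$. Let $z'_a=(\lambda_a',r_a')$ be the types before relabeling. Given these types and $\tau$, Lemma 1(a) shows that the conditional mean is $\sum_a\pi_a\psi(z'_{\tau(a)})$. The average of $\pi_t$ over $G_s$ is at least $w/2$. Hence (16) gives
$$u_0-u_1\ge\kappa wD/8.\tag{18}$$

Next we bound the variance. Let $w(a)=w_{s'}$ for $a\in G_{s'}$ with $s'\ge1$, and let $w(a)=\pi_a$ on $G_0$. Put $\Sigma=\sum_aw(a)^2/(1+\lambda'_a)$. Under either prior,
$$\mathbb E\Sigma\le4\sigma_n^2+\kappa w^2W\le5\sigma_n^2 .$$
By the law of total variance, there are three contributions.

- The data contribute at most $2\mathbb E\Sigma$, by Lemma 1(a).
- The relabeling contributes at most $\mathbb E\Sigma$. Indeed, $\psi^2\le1/(1+\lambda)$, and on a group of size $m\ge2$,
$$\mathrm{Var}_\tau\Big(\sum_a\pi_ay_{\tau(a)}\Big)=\frac{\sum_a(\pi_a-\bar\pi)^2\sum_a(y_a-\bar y)^2}{m-1}\le\sum_aw(a)^2y_a^2 .$$
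- Selection and redrawing contribute at most $\kappa w^2W\le\sigma_n^2$.

So $V-\hat V_{\rm plug}$ has variance at most $16\sigma_n^2$ under both priors.

**Step 4: conclusion.** Fix $I\in\mathcal H_n$. Let $E_i$ be the event that $\tilde I$ contains a point within $40\sigma_n$ of $\hat V_{\rm plug}+u_i$. Honesty and Chebyshev's inequality give $\mathbb P_i(E_i)\ge0.89$.

Each $E_i$ depends only on the data and the randomization of $\tilde I$. Thus (17) gives $\mathbb P_0(E_0\cap E_1)\ge0.7$. On this event, by (18),
$$|\tilde I|\ge\kappa wD/8-80\sigma_n\ge\kappa wD/16,$$
provided that $A\ge1280/\kappa$. By (11), $\mathcal L_n(\theta)\ge\kappa wD/80$. ∎

### 4.4 Proof of Proposition 1

Let $\mu_*=\sum_ae^{-\lambda_a}\delta_{z_a}$, and let $\mu$ be feasible in (6). For $i\ge1$, the formula for a binomial mean gives
$$\frac{r\lambda^i}{i!}=\sum_{|j|=i}\frac{j_1}{i}\varphi_j(\lambda,r).$$
Write $1=Q(\lambda)^2-\sum_{i\ge1}g_i\lambda^i/i!$. Since $\int rQ^2\,d\mu\ge0$,
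$$\int r\,d(\mu_*-\mu)\le\int rQ^2\,d\mu_*+\sum_{i\ge1}|g_i|\sum_{|j|=i}|m_j(\mu)-m_j(\mu_*)| .$$
By (14), each innermost term is at most $2\sqrt{t_1(1+i)m_j(\mu_*)}+t_1(1+i)$. There are $i+1$ such terms, and $\sum_{|j|=i}m_j(\mu_*)=\Phi_i$. Their sum is thus at most $4t_1i^2(1+\sqrt{\Phi_i})$. Divide by $k$, take the supremum over $\mu$, and use $\mathbb Et_1\le C_\alpha$. ∎

### 4.5 Proof of Theorem 3

Put $x_a=k\pi_b(a)$, and let $H$ be the empirical law of the $x_a$. Then $\Lambda_J=\min\int Q^2\,dH$ over polynomials of degree at most $J$ with $Q(0)=1$. The hypotheses imply that $n/k\to0$.

**Proof of part (a).** Write a minimizer as $\prod_{i=1}^J(1-y_ix)$ with $y_i\in\mathbb C$. For $x\in[1/B,B]$ we have $|1-y_ix|=x|x^{-1}-y_i|$. Projecting each $y_i$ onto the interval $[1/B,B]$ therefore does not increase the objective. So there is a minimizer $Q$ whose coefficients are bounded in terms of $J$ and $B$.

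Let $h=3n/(4k)$. Apply Proposition 1 to $Q(\cdot/h)$, for both $r$ and $1-r$. The two leading terms sum to at most $\Lambda_J$. Since $|g_i|=O(h^{-i})$ and $\Phi_i=O(kh^i)$, the remainder is
$$O\Big(\sum_{i=1}^{2J}\big\{(kh^i)^{-1}+(kh^i)^{-1/2}\big\}\Big)=o(1).$$
Finally $\sigma_n^2\le1/n+1/k\to0$, and Lemma 1 applies.

**Proof of part (b).** Fix $B'>B$, and set $p=(1-B/B')\Lambda_J$. We use two classical facts about polynomials of degree at most $2J+1$.

1. If such a polynomial is nonnegative on $[0,B']$, it equals $xQ_1^2+(1-x/B')Q_2^2$ for real polynomials $Q_1,Q_2$ of degree at most $J$ [Sze75, Theorem 1.21.1].
2. A linear functional on this space that is nonnegative on all such nonnegative polynomials is integration against a nonnegative measure on $[0,B']$ [KS66].

By the first fact, every such nonnegative polynomial $P$ satisfies
$$\int P\,dH\ge(1-B/B')\Lambda_J\,Q_2(0)^2=pP(0).$$
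Apply the second fact to $P\mapsto\int P\,dH-pP(0)$, and add $p\delta_0$ to the resulting measure. We obtain a probability measure $H'$ on $[0,B']$ with $H'(\{0\})\ge p$ and the same first $2J+1$ moments as $H$.

Now let $h=2n/k$, and keep all mean rewards equal to $1/2$. Compare three laws for the intensities:

- (i) a random permutation of $(hx_a)$;
- (ii) independent copies of $hX$, with $X\sim H$;
- (iii) independent copies of $hX'$, with $X'\sim H'$.

The data laws under (i) and (ii) are within $O(h)$ in total variation, by Lemma 3(b).

For (ii) and (iii), expand the Poisson probabilities in powers of the intensity. The absolute values of the coefficients of $\lambda^i$, summed over all counts, total $2^i/i!$. The terms with $i\le2J+1$ cancel. The distance is therefore at most
$$k\sum_{i\ge2J+2}\frac{(2hB')^i}{i!}=o(1).$$

Under (iii), the fraction of actions with zero intensity is at least $p-\eta/2$ with probability tending to one. Choose $B'$ so that $B/B'\le\eta/2$. The claim follows from (12) and (10), since $\mathbb P(\mathrm{Poi}(2n)\ge n)\to1$. ∎

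### 4.6 Proof of Corollary 1

Let $y=3n\nu/4$ and $J=\lfloor(\log k)/20\rfloor$. We use Proposition 1 for both endpoints, followed by Lemma 1.

If $y\ge J$, take $Q=1$. This suffices because $\sqrt{y\log k}\le\sqrt{20}\,(y+1)$.

If $y<J$, then $J\ge(\log k)/40$. Following [WY19, MZJW21], let $\mathsf T_J$ be the Chebyshev polynomial of degree $J$, and take
$$Q(x)=\frac{\mathsf T_J\big(1+\frac{y-x}{2J}\big)}{\mathsf T_J\big(1+\frac y{2J}\big)}.$$
On $[0,y]$ we have $0\le Q\le1$. For $x\ge y$, the numerator has absolute value at most $\max\{1,(x/J)^J\}\le e^{x/2}$. The denominator is at least $\frac12(1+\sqrt{y/J})^J\ge\frac12e^{\sqrt{yJ}/2}$. Hence
$$\frac1k\sum_ae^{-\lambda_a}Q(\lambda_a)^2\le\pi_t\{a:\pi_b(a)<\nu\}+4e^{-\sqrt{yJ}} .$$

The roots of $Q$ are $y+2J(1-t_i)$, where the $t_i$ are the roots of $\mathsf T_J$. On the complex circle $|x|=J$, therefore,
$$|Q(x)|\le\prod_i\frac{3/2-t_i}{1-t_i}=\mathsf T_J(3/2)\le3^J .$$
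Cauchy's estimate gives $|g_i|\le i!\,9^J/J^i\le36^J\le k^{0.18}$ for $i\le2J$. Since $\Phi_i\le k$, the remainder in Proposition 1 is at most $C_\alpha k^{-1/4}\le C_\alpha e^{-\sqrt{yJ}}$. ∎

## 5 Discussion

We have studied what a bandit log can establish about a target policy when nothing about the behavior policy is taken on trust. Repeated actions limit how much value can be hidden among the unobserved ones. The moment interval uses this information nearly optimally at every instance. Three questions remain.

**Overheads.** We do not know whether the factor four in the sample size can be removed. For general partitions, the best factor in (9) lies between roughly $\sqrt S$ and $S\log S$. Removing the additive term $\sigma_n$ for nearly deterministic rewards would require a variance-sensitive version of Lemma 1.

**Computation.** The program (6) is linear but infinite-dimensional, and our constants are conservative. We have not analyzed a discretization or tuned the procedure for practical use.

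**Unknown context distributions.** Contextual bandits with a known context distribution are covered, with context–action pairs as actions. When that distribution is unknown, the target weights must be estimated too, and the groups are no longer given in advance. The optimal length in that setting, and in Markov decision processes, is open.

## A Proof of Lemma 1

Let $\varsigma^2=\sum_a\pi_a^2/(1+\lambda_a)$. We have $\mathbb E\hat r(a)=r_a(1-e^{-\lambda_a})$. Conditioning on $N_a$ gives
$$\mathbb E(\hat r(a)-r_a)^2\le\mathbb E\frac1{1+N_a}\le\min\Big\{1,\frac1{\lambda_a}\Big\}\le\frac2{1+\lambda_a}.$$
This proves (a), and also shows that $\mathbb E\hat\sigma^2\le2\varsigma^2$.

By Cauchy–Schwarz,
$$\varsigma^4\le\hat\sigma^2\sum_a\frac{\pi_a^2(1+N_a)}{(1+\lambda_a)^2}.$$
The last sum has mean $\varsigma^2$, so $\mathbb E\hat\sigma^{-2}\le\varsigma^{-2}$. A second application of Cauchy–Schwarz gives
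$$\mathbb E\big[\,|\hat V_{\rm plug}+U-V|/\hat\sigma\,\big]\le\sqrt2 .$$
By Markov's inequality, this ratio exceeds $6/\alpha$ with probability at most $\alpha/4$. Thus $\mathbb P(L>V)\le\alpha/2$, and likewise $\mathbb P(L^->1-V)\le\alpha/2$. Returning $[0,1]$ when $M>n$ can only improve coverage.

For the length, note that
$$\hat V_{\rm plug}+\hat V_{\rm plug}^-=1-\sum_a\pi_a\mathbf 1\{N_a=0\},\qquad U+U^-=\sum_a\pi_ae^{-\lambda_a}.$$
The stated bound therefore holds with
$$\xi=\Big|\sum_a\pi_a\big(\mathbf 1\{N_a=0\}-e^{-\lambda_a}\big)\Big|+\frac{12\hat\sigma}\alpha+\mathbf 1\{M>n\}.$$
The first two terms have mean at most $C_\alpha\varsigma\le C_\alpha\sigma_n$. The last has mean at most $\min\{1,12/n\}\le4\sigma_n$. ∎

## B Proof of Lemma 2

Let $\varsigma^2=\sum_a\pi_a^2/(1+n\pi_b(a))$. Consider the two perturbations
$$\delta_a=\frac{\eta\,\pi_a}{4\varsigma(1+n\pi_b(a))}\qquad\text{and}\qquad\delta_a=\frac\eta{4\sqrt n}.$$
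Both satisfy $0\le\delta_a\le\eta/4$ and $n\sum_a\pi_b(a)\delta_a^2\le\eta^2/16$. The Kullback–Leibler divergence of the data law under $r+\delta$ from that under $r$ is at most
$$n\sum_a\frac{\pi_b(a)\delta_a^2}{r_a(1-r_a)}\le\frac1{16}.$$
By Pinsker's inequality, the total variation distance is below $0.2$. Under $r$, an honest interval therefore contains both values with probability at least $0.6$. The two perturbations change the value by $\eta\varsigma/4$ and $\eta/(4\sqrt n)$, respectively. ∎

## C Proof of Lemma 3

Write $P_a=P_{z_a}$ and $Z=\sum_a\kappa_a$. Put
$$\bar P=\frac1Z\sum_a\kappa_aP_a,\qquad Q_a^t=(1-t\kappa_a)P_a+t\kappa_a\bar P\quad(0\le t\le1).$$
The counts are independent, with laws $Q_a^0$ before resampling and $Q_a^1$ after it. Discard every index $j$ at which all the $P_a$ vanish. Suppose that numbers $b_j>0$ satisfy
$$\sum_a\min\{Q_a^t(0),Q_a^t(j)\}\ge b_j\qquad\text{for all }j\ne0\text{ and }t\in[0,1].$$
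Define $\|P\|_*=\sum_{j\ne0}|P(j)|/\sqrt{b_j}$ and $u_a=\|P_a\|_*$. We will show that
$$\Delta\le12\sum_a\kappa_au_a^2.\tag{19}$$

**Cancellation at first order.** Encode a multiset of counts as a sum of unit vectors $e_j$. For a signed measure $P$, let $[P]$ be its image under $j\mapsto e_j$. Write convolution as a product. The multiset then has law $\prod_a[Q_a^t]$.

Suppress $t$, and let $R_{ab}=\prod_{c\ne a,b}[Q_c]$. Differentiating, and then symmetrizing in $a$ and $b$, gives
$$\begin{aligned}\frac d{dt}\prod_a[Q_a]&=\frac1Z\sum_{a\ne b}\kappa_a\kappa_b\,[P_b-P_a]\,[Q_b]\,R_{ab}\\&=\frac1{2Z}\sum_{a\ne b}\kappa_a\kappa_b\,[P_b-P_a]\,[Q_b-Q_a]\,R_{ab}.\end{aligned}\tag{20}$$

**Smoothness of the remaining factor.** We claim that, for $j,l\ne0$,
$$\big\|[\delta_j-\delta_0]\,[\delta_l-\delta_0]\,R_{ab}\big\|_1\le\frac8{\sqrt{b_jb_l}}.\tag{21}$$
We use the standard device of extracting fair Bernoulli components. With $\beta_{cj}=\min\{Q_c(0),Q_c(j)\}\le1/2$, write
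$$Q_c=\beta_{cj}\frac{\delta_0+\delta_j}2+\beta_{cl}\frac{\delta_0+\delta_l}2+(\text{a nonnegative remainder}).$$
This is valid also when $j=l$. Sample from this mixture for each $c\ne a,b$. Let $X$ and $Y$ count the indices that use the first and second components.

By unimodality, the $\ell_1$ distance between $\mathrm{Bin}(m,1/2)$ and its unit shift is twice its largest atom. This is at most $2/\sqrt{m+1}$. Conditioning on the components used, the left side of (21) is therefore at most
$$\mathbb E\frac4{\sqrt{(X+1)(Y+1)}}\le4\Big(\mathbb E\frac1{X+1}\;\mathbb E\frac1{Y+1}\Big)^{1/2}.$$
The variable $X$ is a sum of independent Bernoulli variables with $\mathbb EX\ge b_j-1$. Hence
$$\mathbb E\frac1{X+1}=\int_0^1\mathbb E x^X\,dx\le\int_0^1e^{-(1-x)\mathbb EX}\,dx\le\min\Big\{1,\frac1{\mathbb EX}\Big\}\le\frac2{b_j}.$$
The same argument applies to $Y$, which proves (21).

**Proof of (19).** A signed measure $P$ of total mass zero equals $\sum_{j\ne0}P(j)(\delta_j-\delta_0)$. By (21), the $\ell_1$ norm of (20) is at most
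$$\frac4Z\sum_{a,b}\kappa_a\kappa_b\,\|P_b-P_a\|_*\,\|Q_b-Q_a\|_* .$$
Let $\bar u=Z^{-1}\sum_a\kappa_au_a=\|\bar P\|_*$. The two norms are at most $u_a+u_b$ and $u_a+u_b+\bar u$. The display is thus at most
$$8\sum_a\kappa_au_a^2+16Z\bar u^2\le24\sum_a\kappa_au_a^2 .$$
Integrating over $t$ and dividing by two gives (19).

**The two cases.** Since $\sum_{j\ne0}2^{|j|}P_a(j)=e^{\lambda_a}-e^{-\lambda_a}$, Cauchy–Schwarz yields
$$u_a^2\le(e^{\lambda_a}-e^{-\lambda_a})\sum_{j\ne0}2^{-|j|}\frac{P_a(j)}{b_j}.$$
Note also that $\sum_{j\ne0}2^{-|j|}=3$.

In case (a), $Q_a^t\ge P_a/2$, and $\min\{P_a(0),P_a(j)\}\ge e^{-\lambda_a}P_a(j)$. We may therefore take $b_j=\frac12\sum_ae^{-\lambda_a}P_a(j)$. Then $\sum_a\kappa_au_a^2\le6\kappa$, and (19) gives $\Delta\le72\kappa$.

In case (b), $P_a(j)\le P_a(0)$ for all $a$ and $j$, so the same holds for $Q_a^t$. We may take $b_j=\sum_aQ_a^t(j)=\sum_aP_a(j)$. Since $e^\lambda-e^{-\lambda}\le2.5\lambda$ on $[0,1]$, we get $\sum_au_a^2\le7.5\max_a\lambda_a$. By (19), $\Delta\le90\max_a\lambda_a$. ∎
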